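# Optimal mandatory data sharing in large Cournot insurance markets with hidden data quality

Claude

*Autonomous unpublished manuscript*

## Abstract

Mandatory sharing of cyber claims data invites insurers to free-ride on data quality. We ask how far a regulator can repair this without payments or audits, only by choosing what each insurer is told. We study $n\ge2$ insurers in a linear Cournot market whose common claims cost has a finite moment of order above two. Each insurer secretly chooses the variance of the normal noise in its data from a compact interval, and cannot falsify the data.

As the demand intercept $a$ grows, every quality profile becomes an equilibrium of some regime. The least welfare loss needed converges to a limit that does not depend on the cost of quality. For symmetric claims the limit is zero, so the regulator does asymptotically as well as if it could dictate quality. For a class of right-skewed claims that includes lognormal and Pareto laws, the limit is positive whenever someone invests. For these claims and large $a$, full sharing has no pure equilibrium with investment.

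For symmetric claims and $n\ge3$ the loss is $O(a^{-2})$, and we find the exact constant for a common interior target under a concavity condition. For such a target in a duopoly with normal claims, where insurers would prefer to invest less, the exact order is $1/(a\sqrt{\log a})$.

## 1. Introduction

Cyber insurers have too little data to price the risks they underwrite, and both the OECD (2020) and EIOPA (2020) have encouraged them to pool what they have. A law can compel an insurer to submit its records. It is much harder to compel the insurer to make those records accurate.

Barreto, Reinert, Wiesinger and Franke (2023) formalize this concern in a Cournot duopoly with normal claims. They show that under mandatory sharing at most one insurer invests in data quality, while both may invest without it. They leave open how to design incentives for quality, what sharing does to welfare, and what happens with more insurers or other claims distributions.

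Their analysis compares a regime that shares everything with one that shares nothing. The operator of a data pool has many other options, since it can return a different summary to each insurer. This leads to our research question: *How well can the best sharing regime do, if the regulator can neither observe data quality nor pay for it?*

We answer the question for large markets, meaning that the demand intercept $a$ grows while the number of insurers, the risk and the cost of quality stay fixed. We keep linear demand, normal noise and unfalsifiable data. We allow any number of insurers and any claims distribution with a finite moment of order above two. Unlike Barreto et al., we assume that an insurer's quality is hidden from its rivals. There are three main results.

1. **The cost of quality drops out of the incentive problem** (Theorem 1). For large $a$, every quality profile is an equilibrium of some regime. In the limit the only constraint is that no insurer can lower its rivals' expected output by changing its noise. For symmetric claims, including heavy-tailed ones, this constraint costs nothing. Free-riding can then be removed at a vanishing welfare loss.

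2. **A third insurer makes the repair much cheaper** (Theorem 2). For symmetric claims and $n\ge3$ the loss is $O(a^{-2})$. For a common interior target satisfying a concavity condition, we find the optimal constant and an asymptotically optimal regime. For such a target in a normal duopoly where insurers would prefer to invest less, the optimal loss has order $1/(a\sqrt{\log a})$.

3. **No regime fully repairs the effect of skewness** (Theorem 3). For a class of right-skewed claims, an insurer gains from extra noise in its shared data. For large $a$, full sharing then supports no investment in pure strategies, even if quality is free. Every regime that supports investment has a loss bounded away from zero.

Section 2 reviews related work and Section 3 sets up the model. Section 4 gives the first two results, Section 5 treats skewed claims, and Section 6 concludes. The longer proofs are in the appendix.

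## 2. Related work

The classical literature on information sharing in oligopoly takes the quality of information as given (Gal-Or, 1986; Raith, 1996). Kirby (1988) studies access that is conditional on contributing. Liu and Rahimian (2026) combine such access with added noise and platform data to induce participation. Hauk and Hurkens (2001) compare secret and observed information acquisition in Cournot markets. Jansen (2008) and Ganuza and Jansen (2013) study how acquisition interacts with disclosure. These papers consider particular sharing rules, whereas we optimize over all of them.

Optimization over information structures is the subject of information design (Bergemann and Morris, 2013; Smolin and Yamashita, 2026). Boleslavsky and Kim (2018) use it to motivate a hidden action that shifts the distribution of the state. In our model the hidden action changes the noise in the designer's own input, and those who take it also receive the messages.

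A second line of work rewards contributions of data with data (Karimireddy, Guo and Jordan, 2022; Hakim, Papadimitriou and Yannakakis, 2026). Closest in spirit are Chen, Zhu and Kandasamy (2023) and Dorner et al. (2023), who degrade what a participant receives when its submission disagrees with the others. Comparing submissions in this way goes back to peer prediction (Miller, Resnick and Zeckhauser, 2005). We also compare submissions, but our penalty is an increase in the rivals' output, which the rivals must find optimal. Ni, Zheng and Birge (2026) also study sharing mandates that backfire, and repair them with transfers.

The incentive to distort a rival's beliefs is known as signal jamming (Fudenberg and Tirole, 1986). Ziv (1993) and Dai and Merotto (2026) study this incentive when firms can misreport. Our Lemma 3 is the counterpart, for hidden precision, of Dai and Merotto's division of a payoff into a manipulation value and an information value. We know of no earlier characterization of what sharing regimes can achieve when competitors choose precision secretly.

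## 3. Market model

There are $n\ge2$ insurers. Insurer $i$ offers $q_i\in\mathbb R$ policies at the premium $a-Q$, where $Q=\sum_kq_k$. The slope of demand is one by choice of units. The marginal claims cost $C$ is common to all insurers, and its mean is absorbed in $a$. We assume throughout that

$$\mathbb E C=0,\qquad \sigma=\operatorname{Var}C>0,\qquad \mathbb E|C|^{p}<\infty\ \text{ for some }p>2 .$$

Insurer $i$ holds data $Z_i=C+E_i$. The errors $E_i\sim\mathcal N(0,m_i)$ are independent of each other and of $C$. The insurer chooses the variance $m_i$ from $M=[m_L,m_0]$, where $0<m_L<m_0$, and we say that it *invests* if $m_i<m_0$. Its profit is

$$q_i(a-Q-C)-h_i(m_i),$$

where $h_i$ is any twice continuously differentiable function on $M$. Barreto et al. use $h_i(m_i)=\log_\alpha(m_0/m_i)$ with $\alpha>1$.

Two modeling choices deserve comment. First, nobody else observes $m_i$. This seems the natural case when even the regulator cannot verify quality, and Section 4.3 shows that it matters. Second, we let $a$ grow. Models with real-valued quantities are meant for large $a$, where negative output is rare. The value of information does not depend on $a$, so we measure losses in absolute terms and not as a share of the market.

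### 3.1. Game formulation

A *regime* is a rule, possibly random, that maps $Z=(Z_1,\dots,Z_n)$ to one private message for each insurer. The regulator knows the model and commits to a regime. The game then has two stages.

1. The insurers secretly choose $m=(m_1,\dots,m_n)$.
2. The regulator receives $Z$ and sends the messages. Insurer $i$ observes $t_i=(Z_i,\text{its message})$ and chooses $q_i(t_i)$.

*Full sharing* sends $Z$ to everyone, and *no sharing* sends nothing. We study pure equilibria. A deviating insurer may change both its quality and its output rule.

Fix a target $m\in M^n$. Let $\mathbb E$ be the expectation under $m$, and let $\mathbb E_i^y$ be the expectation when insurer $i$ alone switches to $y\in M$. In formulas about insurer $i$ we write $\Delta=y-m_i$. We also write

$$\bar q=\frac a{n+1},\qquad q_i=\bar q+x_i,\qquad X=\sum_kx_k,\qquad X_{-i}=X-x_i .$$

The letters $c$ and $K$ denote positive constants that may change from line to line and never depend on $a$.

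### 3.2. Second stage game

Outputs are best responses under $m$ exactly when

$$\mathbb E[C+X+x_i\mid t_i]=0\quad\text{for all }i. \tag{1}$$

To keep the payoffs from deviations finite, we admit only output rules with

$$\sup_{y\in M}\mathbb E_i^y[X_{-i}^2]<\infty\quad\text{for all }i. \tag{2}$$

A *plan* is a regime together with functions $x_i(t_i)$ that satisfy (1) and (2). The set of plans depends on neither $a$ nor the costs $h_i$. A *lottery* over finitely many plans, with its outcome announced at the second stage, is again a plan.

The first part of the next lemma is standard and goes back to Radner (1962). The second part limits what a regime can achieve through rare events.

**Lemma 1.** *Fix a regime and let $P_i=\mathbb E[\,\cdot\mid t_i]$.*

*(a) For any $\xi_1,\dots,\xi_n\in L^2$, the equations $P_i(\xi_i+X+x_i)=0$ have a unique square-integrable solution $x_i(t_i)$. It satisfies $\sum_i\|x_i\|_2^2\le\sum_i\|P_i\xi_i\|_2^2$.*

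*(b) There are $p>2$ and $K$, depending only on $n$ and the law of $C$, such that the solution of (1) has $\|x_i\|_p\le K$.*

*Proof.* (a) Apply the Riesz representation theorem with the inner product $\mathbb E[XX']+\sum_i\mathbb E[x_ix_i']$. The bound follows from $\mathbb EX^2+\sum_i\mathbb Ex_i^2=-\sum_i\mathbb E[x_iP_i\xi_i]$.

(b) Let $r=C+X$. Then $x_i=-P_ir$, and hence

$$r=\frac{2C-\sum_i(2P_i-I)r}{n+2}.$$

The operator $2P_i-I$ has norm $1$ on $L^2$ and norm at most $3$ on $L^\infty$. By the Riesz–Thorin theorem its norm on $L^p$ is at most $3^{1-2/p}$. For $p$ slightly above $2$, the right side is therefore a contraction in $r$ on both $L^2$ and $L^p$, with a modulus that does not depend on the regime. The two fixed points coincide, which gives the bound. ∎

Let $S=\mathbb E[C\mid Z]$. Under full sharing, $x_i=-S/(n+1)$. Welfare is consumer surplus plus profits, that is, $\mathbb E[(a-C)Q-Q^2/2]-\sum_ih_i(m_i)$. Under full sharing it equals

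$$W^{\rm full}(m)=\frac{n(n+2)}{2(n+1)^2}\,(a^2+\mathbb ES^2)-\sum_ih_i(m_i).$$

The *loss* $\Lambda$ of a plan is $W^{\rm full}(m)$ minus the welfare of the plan. To compute it, put

$$\delta_i=x_i+\frac S{n+1},\qquad D=\sum_k\delta_k,\qquad g_i=S+X+x_i=D+\delta_i .$$

Condition (1) says that $\mathbb E[g_i\mid t_i]=0$.

**Lemma 2.** *The loss of a plan is*

$$\Lambda=\frac{n+3}{2(n+1)}\mathbb ED^2+\frac1{n+1}\sum_i\mathbb E\delta_i^2=\mathcal Q(g),\qquad 
\mathcal Q(g):=\frac{\sum_i\mathbb Eg_i^2}{n+1}-\frac{\mathbb E(\sum_ig_i)^2}{2(n+1)^2}.$$

*Proof.* Condition (1) implies $\mathbb Ex_i=0$. Substituting $X=-nS/(n+1)+D$ into welfare gives $\Lambda=\mathbb E[SD]/(n+1)+\mathbb ED^2/2$. Summing $\mathbb E[x_ig_i]=0$ over $i$ gives $\mathbb E[SD]=\mathbb ED^2+\sum_i\mathbb E\delta_i^2$. This proves the first formula. The second follows from $\sum_ig_i=(n+1)D$ and $\sum_ig_i^2=(n+2)D^2+\sum_i\delta_i^2$. ∎

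Thus $\mathcal Q$ is a positive definite quadratic form, and by Lemma 1 losses are bounded uniformly over plans. Since losses are nonnegative,

$$W^*=\max_{m\in M^n}W^{\rm full}(m)$$

is the highest welfare available to a regulator who can choose the regime *and dictate quality*. This is our benchmark. It leaves the insurers' market power in place.

### 3.3. First stage game

**Lemma 3.** *Suppose that the rivals of insurer $i$ follow a plan, and that $i$ chooses the variance $y$. Its best expected profit is*

$$U_i(y)=\bar q^2-\bar q\,F_i(y)+G_i(y)-h_i(y), \tag{3}$$

*where*

$$F_i(y)=\mathbb E_i^y[X_{-i}],\qquad G_i(y)=\tfrac14\,\mathbb E_i^y\Big[\big(\mathbb E_i^y[C+X_{-i}\mid t_i]\big)^2\Big].$$

*Moreover, $F_i(m_i)=0$ and $G_i(m_i)=\mathbb Ex_i^2$.*

*Proof.* Given $t_i$, the insurer maximizes $q_i\big(2\bar q-\mathbb E_i^y[C+X_{-i}\mid t_i]-q_i\big)$. The maximum is $\frac14\big(2\bar q-\mathbb E_i^y[C+X_{-i}\mid t_i]\big)^2$. Taking expectations gives (3), and the last claim follows from (1). ∎

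The function $F_i$ is the change in the rivals' expected output, and $G_i$ is the value of the insurer's information. Only $F_i$ is multiplied by the size of the market. Under a lottery, $F_i$, $G_i$ and $\Lambda$ are averaged.

A plan *implements* $m$ if $U_i(y)\le U_i(m_i)$ for all $i$ and $y$, so that $m$ and the planned outputs form an equilibrium. Define

$$\Lambda_a(m)=\inf\{\Lambda:\text{the plan implements }m\text{ at intercept }a\},$$

with $\inf\emptyset=\infty$. The supremum of equilibrium welfare over all regimes is $W_a=\sup_m\big(W^{\rm full}(m)-\Lambda_a(m)\big)$.

### 3.4. Cost estimation

Let $v=(\sum_k1/m_k)^{-1}$ and $\bar Z=v\sum_kZ_k/m_k$. Then $\bar Z$ is sufficient for $C$, and $\bar Z-C\sim\mathcal N(0,v)$. Let $f$ be the density of $\bar Z$. Tweedie's formula (see Efron, 2011) gives $S=\mu(\bar Z)$, where

$$\mu(z)=z+v\frac{f'(z)}{f(z)},\qquad \mu'(\bar Z)=\frac{\operatorname{Var}(C\mid Z)}{v}>0,\qquad \mu''(\bar Z)=\frac{\mathbb E[(C-S)^3\mid Z]}{v^2}.$$

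The estimation error $C-S$ equals $\mathbb E[\bar Z-C\mid Z]-(\bar Z-C)$, so it has moments of all orders. We denote its third moment by

$$\kappa=\mathbb E(C-S)^3 .$$

Let $L_i^y$ be the density of $\mathbb E_i^y$ with respect to $\mathbb E$. It is a ratio of two normal densities evaluated at $E_i$, and its derivative in $y$ at $m_i$ is $s_i=(E_i^2-m_i)/(2m_i^2)$. Put $\bar L_i^y=\mathbb E[L_i^y\mid Z]$ and $\bar s_i=\mathbb E[s_i\mid Z]$. By sufficiency, both are functions of $(Z_i,\bar Z)$.

**Lemma 4.** *Full sharing is a plan, and*

$$(F_i^{\rm full})'(m_i)=-\frac{n-1}{n+1}\cdot\frac{\kappa}{2m_i^2}. \tag{4}$$

*If the law of $C$ is symmetric, then $F_i^{\rm full}\equiv0$.*

*Proof.* Choose $K$ with $\Pr(|C|\le K)\ge1/2$. Then

$$\mathbb E\big[e^{(z-C)^2/2v}\mid\bar Z=z\big]=\frac{1}{\sqrt{2\pi v}\,f(z)}\le2e^{(|z|+K)^2/2v}.$$

Hence $\mu$ grows at most linearly, which gives (2), and $\mu'$ and $\mu''$ grow at most polynomially.

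We have $F_i^{\rm full}(y)=-\frac{n-1}{n+1}\mathbb E[SL_i^y]$. Two integrations by parts in $E_i$, conditional on $C$, give

$$\mathbb E[Ss_i]=\tfrac12(v/m_i)^2\,\mathbb E\mu''(\bar Z)=\frac{\kappa}{2m_i^2}.$$

If $C$ is symmetric, then $\mu$ is odd and $\bar Z$ is symmetric under every $\mathbb E_i^y$. ∎

## 4. Analysis of the optimal regime

### 4.1. Market with arbitrary claims

Call a plan *jam-proof* if $F_i(y)\ge0$ for all $i$ and $y$. Under such a plan no insurer can reduce its rivals' expected output by changing its noise. No sharing is jam-proof, since it has $F_i\equiv0$. Define

$$\Lambda_*(m)=\inf\{\Lambda:\text{the plan is jam-proof}\}.$$

This number depends on neither $a$ nor the costs $h_i$, and it is at most the loss of no sharing.

**Theorem 1.** *For every $n\ge2$, every claims distribution and costs as in Section 3, and every $m\in M^n$, the profile $m$ can be implemented for all sufficiently large $a$. Moreover,*

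$$\lim_{a\to\infty}\Lambda_a(m)=\Lambda_*(m).$$

*If the law of $C$ is symmetric, then $\Lambda_*(m)=0$ and $\Lambda_a(m)=O(1/a)$. In that case $W^*-W_a=O(1/a)$.*

The main step of the proof constructs, for an arbitrary claims distribution, plans under which a change in quality raises the rivals' expected output. By (3), the resulting penalty is proportional to $a$. It is therefore enough to use these plans with a probability of order $1/a$.

### 4.2. Duopoly and oligopoly

We now determine how fast the loss vanishes for symmetric claims. Under full sharing, an insurer's payoff is $\bar q^2+\Phi_i(y)$, where $\Phi_i=G_i^{\rm full}-h_i$.

Call a target *regular* if all insurers have the same cost $h$ and the same target $\hat m\in(m_L,m_0)$, and if for some $c>0$

$$\Phi(y)\le\Phi(\hat m)+d\,\Delta-c\,\Delta^2\quad\text{on }M,\qquad\text{where } d=\Phi'(\hat m). \tag{5}$$

The number $d$ is the marginal gain from lowering quality under full sharing.

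**Theorem 2.** *(a) Let $n\ge3$ and let the law of $C$ be symmetric. Then $\Lambda_a(m)=O(a^{-2})$ for every $m\in M^n$. For a regular target,*

$$\lim_{a\to\infty}a^2\Lambda_a(m)=\frac{n(n+1)^2(n^2+2n-2)}{4(n-1)(n-2)}\;\hat m^2d^2 .$$

*(b) Let $n=2$ and let $C$ be normal. For a regular target with $d>0$ and all large $a$,*

$$\frac{c}{a\sqrt{\log a}}\le\Lambda_a(m)\le\frac{K}{a\sqrt{\log a}} .$$

The regime behind the constant in (a) is simple. Let $R_j$ be the sum of squared deviations of the data $(Z_k)_{k\ne j}$ from their own average, and put

$$\zeta_j^*=\frac{(n+1)d}{2(n-2)}\big(R_j-(n-2)\hat m\big). \tag{6}$$

Up to truncation and lower-order corrections, the regulator tells insurer $j$ only to offer

$$\frac{a-S}{n+1}+\frac1{\bar q}\Big(\zeta_j^*-\frac1{n+1}\sum_k\zeta^*_k\Big).$$

If insurer $i$ submits noisier data, then $R_j$ rises on average for every rival $j$, while $R_i$ does not. For $d>0$ the rivals therefore expand at the expense of $i$.

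A rival cannot undo this adjustment, because $R_j$ is independent of its own data and of the pooled estimate. In a duopoly, those two numbers reveal the entire pool. The regulator must then withhold useful information, and the regime in (b) does so when both insurers report very high costs.

**Example.** Take normal claims and the cost $h(y)=\log_\alpha(m_0/y)$ of Barreto et al. With $P=1/\sigma+(n-1)/\hat m$, the function $G^{\rm full}(y)+y/(4(1+Py))$ is affine. It follows that

$$y^2\Phi''(y)\le\frac2{27P}-\frac1{\log\alpha}.$$

A direct calculation also gives

$$d=\frac1{\hat m\log\alpha}-\frac{n\sigma^2}{(n+1)^2(n\sigma+\hat m)^2}.$$

So every common interior target with $\hat m\log\alpha\le13$ is regular and has $d>0$.

### 4.3. Market with observed quality

These regimes work because rivals do not know that a deviation has occurred. If they do know, the size of the market gives the regulator no help.

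**Proposition 1.** *Suppose that $m$ becomes public before the second stage, and allow the regime to depend on $m$. For every $a$, every pure subgame perfect equilibrium with square-integrable outputs satisfies $\sum_i\big(h_i(m_i)-h_i(m_0)\big)\le\sigma/4$.*

*Proof.* Now (1) holds after every choice of $m$, so insurer $i$ earns $\bar q^2+\mathbb Ex_i^2-h_i(m_i)$. By choosing $m_0$ it earns at least $\bar q^2-h_i(m_0)$. Finally, (1) gives $\sum_i\mathbb Ex_i^2=-\mathbb E[X(C+X)]\le\sigma/4$. ∎

## 5. Skewed claims

Cyber losses are usually modeled with a long right tail. We use a single-crossing notion of skewness, of the kind discussed by MacGillivray (1986).

Call $C$ *right-skewed* if it has a density $f_C$ that is not symmetric about any point and has the following property. For every $z_0$ there is $u_0\in[0,\infty]$ such that $f_C(z_0+u)-f_C(z_0-u)$ is nonpositive for $0<u<u_0$ and nonnegative for $u>u_0$.

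This property is invariant under translation. It holds for every density that is supported and nonincreasing on a half-line $[z_1,\infty)$. Hence it covers the exponential and the generalized Pareto laws with positive shape, where our moment condition requires a shape below $1/2$. It also covers lognormal laws. For $0<u<z_0$ the difference then has the sign of $u^2-z_0^2+(\text{mode})^2$, and otherwise it is nonnegative.

**Theorem 3.** *Let $n\ge2$ and let $C$ be right-skewed. Then $\kappa>0$ for every $m$, and the following hold.*

*(a) If $m_i<m_0$, then*

$$\Lambda_*(m)\ge\frac{(n-1)\,\kappa^2}{2(n+1)^3m_i^2}>0 .$$

*(b) There are $c>0$ and $a_0$ such that $\Lambda_a(m)\ge c$ for all $a\ge a_0$ and all $m\ne(m_0,\dots,m_0)$. In particular, for $a\ge a_0$ full sharing has no pure equilibrium in which anyone invests. This includes the case $h_i\equiv0$.*

*(c) If $(m_0,\dots,m_0)$ does not maximize $W^{\rm full}$, then $\liminf_{a\to\infty}(W^*-W_a)>0$.*

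With right-skewed claims, the pooled estimate is on average a convex function of the data. Unexpected noise therefore raises the rivals' expected estimate of the cost, and they offer fewer policies. The deviator's gain is proportional to $a$, so a small distortion of full sharing cannot offset it.

## 6. Discussion and conclusions

In a large market with hidden quality, the wish to save on the cost of data is not what limits mandatory sharing. By Theorem 1, the limiting loss is the same whether quality is expensive or free. What remains is the incentive to influence rivals. Under full sharing this incentive is absent for normal claims, but for the right-skewed claims of Section 5 it dominates.

This bears on two expectations of Barreto et al. They expect more competitors to weaken the incentives for quality. When the regime can be designed, Theorem 2 shows that a third competitor instead lowers the order of the loss. They also argue that their conclusions approximately survive a heavier right tail. Theorem 3 shows that no such robustness holds once quality is hidden.

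The results have limits. They are asymptotic in $a$, and they do not rule out other equilibria of the regimes we construct. The regulator must know the model, and insurers can neither falsify their data nor exchange their messages. For skewed claims we characterize and bound $\Lambda_*$, but we do not compute it. Finding the optimal jam-proof regime for lognormal or Pareto claims is a natural next step.

## Appendix A. Additional results and proofs

### A.1. Preliminary results

**Lemma 5.** *There are $K$ and $\rho_0>0$, common to all plans, with the following properties.*

*(a) We have $F_i'(m_i)=\mathbb E[X_{-i}s_i]$ and $G_i'(m_i)=\gamma_i:=-\mathbb E[x_i(C+X)s_i]$. Moreover, $|\gamma_i|\le K$ uniformly in $m$, and $|\gamma_i-\gamma_i^{\rm full}|\le K\sqrt\Lambda$.*

*(b) For $|\Delta|\le\rho_0$,*

$$|F_i(y)-F_i'(m_i)\Delta|+|G_i(y)-G_i(m_i)-\gamma_i\Delta|\le K\Delta^2 .$$

*The same holds on all of $M$ with a constant that depends on the plan only through the bound in (2).*

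*(c) On all of $M$, $G_i(y)\ge G_i(m_i)+\gamma_i\Delta-K\Delta^2$.*

*(d) Let $e_i=C+X+x_i$ and $t=(t_1,\dots,t_n)$. If $\mathbb E_i^yx_i^2<\infty$, then*

$$G_i(y)\le\hat G_i(y):=-\mathbb E[x_i(C+X)L_i^y]+\frac14\mathbb E\bigg[\frac{\big(\mathbb E[e_i(L_i^y-1)\mid t]\big)^2}{\bar L_i^y}\bigg].$$

*Equality holds at $y=m_i$, and it holds for all $y$ under full sharing.*

*Proof.* Write $L=L_i^y$ and suppose that $\mathbb E_i^yx_i^2<\infty$. By Bayes' formula and (1),

$$\mathbb E_i^y[e_i\mid t_i]=\frac{\mathbb E[e_i(L-1)\mid t_i]}{\mathbb E[L\mid t_i]}.$$

Substituting $C+X_{-i}=e_i-2x_i$ into the definition of $G_i$ gives

$$G_i(y)=-\mathbb E[x_i(C+X)L]+\frac14\mathbb E\bigg[\frac{\big(\mathbb E[e_i(L-1)\mid t_i]\big)^2}{\mathbb E[L\mid t_i]}\bigg]. \tag{7}$$

The function $(u,w)\mapsto u^2/w$ is convex for $w>0$. So the last term can only grow if we condition on more than $t_i$. Conditioning on $t$ gives (d). Conditioning on everything bounds the last term by $\frac14\mathbb E[e_i^2(L-1)^2/L]$.

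For any prescribed order, we can choose $\rho_0$ so that the suprema over $|\Delta|\le\rho_0$ of $L$, $1/L$, $|\partial_yL|$ and $|\partial_y^2L|$ have finite moments of that order. By Lemma 1(b) and Hölder's inequality, (7) is then valid for $|\Delta|\le\rho_0$, and its last term is at most $K\Delta^2$. For the same reason, its first term and $F_i(y)=\mathbb E[X_{-i}L]$ have uniformly bounded first and second derivatives there. This proves the formulas in (a) and the local bound in (b).

The bounds in (a) also follow from Hölder's inequality. For the second one, note that $x_i(C+X)$ differs from its value under full sharing by $\delta_i(C+X)-SD/(n+1)$, and use Lemma 2.

For $|\Delta|\ge\rho_0$, part (b) holds because (2) bounds $F_i$ and $G_i$. Part (c) holds there because $G_i\ge0$ and $G_i(m_i)\le K$. ∎

The next lemma lets us satisfy all first-order conditions exactly.

**Lemma 6.** *Suppose that each of finitely many plans satisfies $U_i(y)-U_i(m_i)\le\lambda_i\Delta$ for all $i$ and $y$, with its own slope vector $\lambda\in\mathbb R^n$. If every closed orthant contains one of these vectors, then some lottery over the plans implements $m$. If the inequalities hold for $-F_i$ in place of $U_i$, then some lottery is jam-proof.*

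*Proof.* It suffices to show that $0$ lies in the convex hull of the slope vectors. Otherwise some $w$ has $w\cdot\lambda<0$ for all of them. This fails for a vector in the same closed orthant as $w$. ∎

### A.2. Market with arbitrary claims

**Lemma 7.** *There is $c>0$ such that, for every $\varepsilon\in\{-1,1\}^n$, some plan $\Pi^\varepsilon$ satisfies*

$$F_i(y)\ge\ell_i^\varepsilon\Delta+c\Delta^2\quad\text{for all }i\text{ and }y\in M,\qquad\text{with }\varepsilon_i\ell_i^\varepsilon\ge c .$$

*Proof.* Any positive combination of vectors $F=(F_1,\dots,F_n)$ of plans is a positive multiple of the vector of a lottery. It therefore suffices to find such a combination with the required signs and positive curvature.

Let $x^0$ be the no-sharing plan, and let $e_j^0=C+X^0+x_j^0$. Call insurer $j$ *responsive* if $\mathbb E[e_j^0Z_k]\ne0$ for some $k\ne j$.

*Step 1: at most one insurer is not responsive.* Let $\beta_k=\mathbb E[x_k^0E_k]$. Since $\mathbb E[e_j^0Z_j]=0$, for $k\neq j$ we have

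$$\mathbb E[e_j^0Z_k]=\mathbb E[e_j^0(E_k-E_j)]=\beta_k-2\beta_j .$$

If two insurers are not responsive, these equations force every $\beta_k$ to vanish. Then $\mathbb E[e_k^0C]=\mathbb E[e_k^0Z_k]-2\beta_k=0$ for all $k$. Put $d_k=x_k^0+C/(n+1)$, so that $e_k^0=d_k+\sum_ld_l$. We obtain

$$0=\sum_k\mathbb E[e_k^0d_k]=\sum_k\mathbb Ed_k^2+\mathbb E\Big(\sum_kd_k\Big)^2 .$$

So $C$ is a function of $Z_1$. This is impossible, because the posterior of $C$ given $Z_1$ is equivalent to its nondegenerate prior.

*Step 2: a statistic that detects deviations.* Let $j$ be responsive through $k$. Fix any $i\ne j$ and a sign $\pm$. Choose a bounded Borel set $I$ with $\Pr(Z_j\in I)>0$ on which both $1/|\mathbb E[e_j^0Z_k\mid Z_j]|$ and $\mathbb E[(e_j^0)^2\mid Z_j]$ are bounded. Write $1_I$ for the indicator of $Z_j\in I$.

For $Z_j\in I$, the posterior of $C$ given $Z_j$ has density at most $Ke^{-C^2/K}$ with respect to the prior. So every conditional moment of the data is bounded on $I$. In addition, for $l\ne j$ the conditional law of $Z_l$ is at most $K$ times its marginal law. Put

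$$\varphi=\big(\pm1-2\mathbb E[Z_i^2\mid Z_j]\big)Z_i^2+\tfrac13Z_i^4 .$$

When $i$ deviates, the conditional mean of $Z_i^2$ given $Z_j$ changes by $\Delta$, and that of $Z_i^4$ changes by $6\Delta\,\mathbb E[Z_i^2\mid Z_j]+3\Delta^2$. So the conditional mean of $\varphi$ changes by $\pm\Delta+\Delta^2$. It does not change when an insurer $l\ne i,j$ deviates. The conditional mean of $Z_k$ does not change when any $l\ne j$ deviates.

Let $[\,\cdot\,]_N$ denote clipping to $[-N,N]$ followed by subtraction of the conditional mean given $Z_j$. Define

$$\Psi=1_I\,\big([\varphi]_N+\tau_N(Z_j)\,[Z_k]_N\big),$$

where $\tau_N$ is chosen so that

$$\mathbb E[\Psi\mid Z_j]=0,\qquad\mathbb E[\Psi e_j^0\mid Z_j]=-1_I . \tag{8}$$

By the choice of $I$ and the Cauchy–Schwarz inequality, $\tau_N$ exists for large $N$ and converges uniformly on $I$ to a bounded function. In particular, $\Psi$ is bounded for each large $N$.

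Differentiating $\mathbb E_l^y\Psi$ in $y$ inserts a polynomial in $E_l$ under the expectation. By dominated convergence, as $N\to\infty$,

$$\frac{\mathbb E_l^y\Psi}{\Pr(Z_j\in I)}\longrightarrow\begin{cases}\pm\Delta+\Delta^2,&l=i,\\0,&l\ne i,j,\end{cases}\qquad\text{in }C^2(M). \tag{9}$$

*Step 3: a plan that acts on the statistic.* Fix $N$ and a small $\theta>0$. Let $\tilde x_l(Z_l)$ solve the equations of Lemma 1(a) for the no-sharing regime with every $\xi_l=C+\theta\Psi$. Then $\|\tilde x_l-x_l^0\|_2=O(\theta)$.

Put $\tilde e=C+\tilde X+\tilde x_j$. By (8) and the bound on the conditional laws,

$$\mathbb E[\tilde e\mid Z_j]=0,\qquad\mathbb E[\Psi\tilde e\mid Z_j]=-1_I\,(1+O(\theta)),$$

uniformly in $Z_j$. Define $u(Z_j)\ge0$ by $2u^2=-\theta\,\mathbb E[\Psi\tilde e\mid Z_j]$. On $I$ the function $u$ has order $\sqrt\theta$, so $|\theta\Psi|\le u$ for small $\theta$.

The regulator sends insurer $j$ a random sign $\omega$, with $\mathbb E[\omega\mid Z]=\theta\Psi/u$ if $Z_j\in I$ and $\mathbb E[\omega\mid Z]=0$ otherwise. It sends nothing to the others. Set

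$$x_j=\tilde x_j+\omega u,\qquad x_l=\tilde x_l\quad(l\ne j).$$

Since $\mathbb E[\omega u\mid Z]=\theta\Psi$, condition (1) holds for every $l\ne j$. For $j$ it amounts to the two equations

$$\mathbb E[\tilde e+2\omega u\mid Z_j]=0,\qquad\mathbb E[\omega(\tilde e+2\omega u)\mid Z_j]=0 .$$

The first follows from (8), and the second from the definition of $u$.

The function $u$ is bounded, and a deviation by one insurer does not change the law of another insurer's data. So (2) holds, and

$$F_j\equiv0,\qquad F_l(y)=\theta\,\mathbb E_l^y\Psi\quad(l\ne j).$$

By (9), a positive multiple of $F$ can be made arbitrarily close in $C^2(M)$ to the vector with $\pm\Delta+\Delta^2$ in coordinate $i$ and zero elsewhere.

*Step 4: conclusion for $n\ge3$.* By Step 1, every $i$ has a responsive rival. Add the $n$ vectors from Step 3, using the sign $\varepsilon_i$ for insurer $i$. The sum vanishes at $\Delta=0$ and is close in $C^2(M)$ to $(\varepsilon_i\Delta+\Delta^2)_i$. Taylor's theorem gives the claim.

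*Step 5: conclusion for $n=2$.* Let $j$ be responsive and let $i$ be the other insurer. Step 3 gives two vectors with $F_j\equiv0$ and $F_i\ge\ell^\pm\Delta+\Delta^2/2$, where $\ell^-<0<\ell^+$. Their positive combinations give $F_i$ any slope together with arbitrarily large curvature.

It remains to control $F_j$. Repeat Step 2 with the roles of $i$ and $j$ exchanged and with $C-\mathbb E[C\mid Z_i]$ in place of $e_i^0$. This is possible because the conditional covariance of this variable with $Z_j$ is $\operatorname{Var}(C\mid Z_i)>0$. We obtain a bounded $\Psi$ with $\mathbb E[\Psi\mid Z_i]=0$ and $\mathbb E[\Psi C\mid Z_i]=-1_I$.

Send $i$ a sign $\omega$ with $\mathbb E[\omega\mid Z]=\theta\Psi$, and send $j$ both $Z$ and $\omega$. Condition (1) is solved by

$$x_i=-\tfrac13\mathbb E[C\mid Z_i,\omega]=-\tfrac13\mathbb E[C\mid Z_i]+\tfrac13\theta\omega1_I,\qquad x_j=-\tfrac12(S+x_i).$$

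Condition (2) holds because posterior means grow at most linearly. Here $F_j(y)=\frac13\theta^2\,\mathbb E_j^y\Psi$, which has the required form by (9).

By Lemma 5(b), this plan has $F_i\ge\ell\Delta-K\Delta^2$ for some $\ell$ and $K$. Adding a combination of the first two vectors gives $F_i$ the required form and leaves $F_j$ unchanged. ∎

**Proof of Theorem 1.** *Upper bound.* Let $\Pi$ be jam-proof. For each $\varepsilon$, consider the lottery that uses $\Pi^\varepsilon$ with probability $A/\bar q$ and $\Pi$ otherwise. By (3) and Lemma 5,

$$U_i(y)-U_i(m_i)\le-A(\ell_i^\varepsilon\Delta+c\Delta^2)+\lambda_i\Delta+K'\Delta^2,\qquad|\lambda_i|\le K',$$

where $K'$ depends on $\Pi$ but not on $a$ or $A$. Take $A=2K'/c$. The right side is then at most $(\lambda_i-A\ell_i^\varepsilon)\Delta$, and this slope has the sign $-\varepsilon_i$.

By Lemma 6, $m$ can be implemented whenever $\bar q\ge A$. Since losses are uniformly bounded,

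$$\Lambda_a(m)\le\Lambda(\Pi)+KA/\bar q . \tag{10}$$

Hence $\limsup_a\Lambda_a(m)\le\Lambda_*(m)$.

*Lower bound.* Let $\Pi$ implement $m$ at $a$. By (3) and Lemma 5(a,c),

$$\bar qF_i(y)\ge G_i(y)-G_i(m_i)-h_i(y)+h_i(m_i)\ge\lambda_i\Delta-K\Delta^2,\qquad|\lambda_i|\le K,$$

where $K$ does not depend on $\Pi$. Mix $\Pi$ with $\Pi^\varepsilon$ as before, now with $A=2K/c$. The mixture satisfies $F_i\ge\lambda_i'\Delta$, where $\lambda_i'$ has the sign $\varepsilon_i$.

By Lemma 6, a lottery over these mixtures is jam-proof. Its loss is at most $\Lambda(\Pi)+O(1/a)$, uniformly in $\Pi$. Hence $\Lambda_*(m)\le\Lambda_a(m)+O(1/a)$.

*Symmetric claims.* By Lemma 4, full sharing is jam-proof, and its loss is zero. So (10) gives $\Lambda_a(m)=O(1/a)$. Applying this to a maximizer of $W^{\rm full}$ gives the last claim. ∎

### A.3. Market with at least three insurers

In this subsection $n\ge3$ and $C$ is symmetric. A *test vector* consists of smooth, compactly supported functions $\zeta_1,\dots,\zeta_n$ of $Z$ with $\mathbb E[\zeta_j\mid Z_j,\bar Z]=0$. Put

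$$H_i^\zeta(y)=\frac2{n+1}\sum_j\mathbb E_i^y\zeta_j .$$

**Lemma 8.** *For every test vector $\zeta$ there are plans, indexed by large $a$, such that $\bar q^2\Lambda\to\mathcal Q(\zeta)$ and*

$$U_i(y)-U_i(m_i)\le\Phi_i(y)-\Phi_i(m_i)-H_i^\zeta(y)+\lambda_i\Delta+o(1)\Delta^2\quad\text{on }M,$$

*where $\lambda_i\to0$ and the $o(1)$ term does not depend on $y$.*

*Proof.* Let $\theta=1/\bar q$ and $\eta_j=\zeta_j-\sum_k\zeta_k/(n+1)$, and put

$$\tilde x_j=-\frac S{n+1}+\theta\eta_j .$$

Then $S+\tilde X+\tilde x_j=\theta\zeta_j$. Let $\mathcal B$ be a compact box containing the supports. If $Z\notin\mathcal B$, the regulator discloses $Z$. Otherwise it announces that $Z\in\mathcal B$ and privately sends $\tilde x_j$ to each $j$.

Let $x$ solve (1) for this regime. Off $\mathcal B$ it agrees with full sharing. The difference $x-\tilde x$ solves the equations of Lemma 1(a) with $\xi_j=\theta\zeta_j$.

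We claim that $\|\mathbb E[\zeta_j\mid t_j]\|_2\to0$. Fix $k\ne j$. Let $T_\theta:\mathbb R^n\to\mathbb R^n$ change only coordinate $k$, in such a way that

$$S(T_\theta z)=S(z)-(n+1)\theta\eta_j(z).$$

The function $\mu$ is smooth with $\mu'>0$, and $\eta_j$ has compact support. So for small $\theta$ the map $T_\theta$ is a diffeomorphism, equals the identity off $\mathcal B$, and tends to the identity in $C^1$.

Let $f_Z$ be the density of $Z$. For measurable $\psi$ with $|\psi|\le1$,

$$\mathbb E[\zeta_j\psi(Z_j,\tilde x_j)]=\int\psi\Big(z_j,-\frac{S(z)}{n+1}\Big)\,(\zeta_jf_Z)(T_\theta^{-1}z)\,\big|\det\nabla T_\theta^{-1}(z)\big|\,dz .$$

The factor multiplying $\psi$ tends to $\zeta_jf_Z$ in $L^1$, and with that limit in its place the integral is zero. So the left side tends to zero uniformly in $\psi$. Its supremum over $\psi$ is $\|\mathbb E[\zeta_j\mid t_j]\|_1$, since $\zeta_j$ vanishes off $\mathcal B$. As $\zeta_j$ is bounded, the claim follows.

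Thus $\|g_j-\theta\zeta_j\|_2=o(\theta)$, and Lemma 2 gives the limit of the loss.

On $\mathcal B\times M$, the functions $\bar L_i^y$, $1/\bar L_i^y$ and $\mathbb E[CL_i^y\mid Z]$ are bounded, as are their first two derivatives in $y$. Since $\delta$ vanishes off $\mathcal B$, all outputs have bounded second moments under every deviation. In particular, (2) holds.

Next, $\sum_{k\ne i}\delta_k=2D-g_i$ and $F_i^{\rm full}\equiv0$. Also $\mathbb E[\zeta_i\bar L_i^y]=0$, because $\bar L_i^y$ is a function of $(Z_i,\bar Z)$. Therefore

$$\bar qF_i(y)=\bar q\,\mathbb E[(2D-g_i)\bar L_i^y]\longrightarrow H_i^\zeta(y)\quad\text{in }C^2(M).$$

Finally, $\hat G_i-G_i^{\rm full}$ is the expectation of a quadratic polynomial in $\delta$ without constant term. Its coefficients and their first two $y$-derivatives are bounded on $\mathcal B\times M$. So this difference tends to zero in $C^2(M)$. The stated inequality follows from (3), Lemma 5(d) and Taylor's theorem. ∎

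**Proof of Theorem 2(a).** *Polynomial vectors.* Suppose that each $\zeta_j$ is a mean-zero polynomial in the differences $Z_k-Z_l$ with $k,l\ne j$. These differences are normal and independent of $(Z_j,\bar Z)$. A basis of them, together with $(Z_j,\bar Z)$, forms a linear coordinate system on $\mathbb R^n$.

Multiply $\zeta_j-c_N$ by a smooth cutoff at scale $N$ in the differences, and by another in $(Z_j,\bar Z)$. Choose the constant $c_N\to0$ to restore the zero mean. This gives test vectors that converge to $\zeta$ in $L^2$. By dominated convergence, their functions $H_i$ converge to $H_i^\zeta$ in $C^2(M)$.

For $k\ne l$, put $Y=Z_k-Z_l$ and $V=m_k+m_l$. The polynomials

$$Y^2-V\qquad\text{and}\qquad\tfrac13(Y^4-6VY^2+3V^2)$$

have means $\Delta$ and $\Delta^2$ when $k$ or $l$ deviates, and mean zero when anyone else does.

Given distinct $i,k,l$, assign the polynomial of each pair to the third insurer, with signs $+,+,-$ for the pairs $ik$, $il$, $kl$. Only $H_i$ is then nonzero. By linearity, every vector $(\ell_i\Delta+A_i\Delta^2)_i$ equals $H^\zeta$ for some polynomial vector $\zeta$.

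*The rate.* By Lemma 5(b), $\Phi_i(y)-\Phi_i(m_i)\le\Phi_i'(m_i)\Delta+K\Delta^2$. For each $\varepsilon$, choose a test vector with $H_i$ close to $A(\varepsilon_i\Delta+\Delta^2)$, where $A$ is large. Lemmas 8 and 6 then give $\Lambda_a(m)=O(a^{-2})$.

*Upper bound on the constant.* Let the target be regular and take $\zeta^*$ from (6). A deviation by $i\ne j$ changes the mean of $R_j$ by $\Delta(n-2)/(n-1)$. So $H_i^{\zeta^*}=d\Delta$.

For each $\varepsilon$ and a small $\eta>0$, add to $\zeta^*$ a polynomial vector of norm $O(\eta)$ so that $H_i=(d+\eta\varepsilon_i)\Delta$. Approximate the sum by a test vector, with an error much smaller than both $\eta$ and the constant $c$ in (5). By (5) and Lemma 8, the hypothesis of Lemma 6 holds for large $a$. Letting $\eta\to0$ gives

$$\limsup_a\bar q^2\Lambda_a(m)\le\mathcal Q(\zeta^*).$$

To evaluate this, let $R=\sum_k(Z_k-\bar Z)^2$. Then

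$$R_j=R-\frac n{n-1}(Z_j-\bar Z)^2,\qquad\sum_jR_j=\frac{n(n-2)}{n-1}R . \tag{11}$$

Also $\operatorname{Var}R_j=2(n-2)\hat m^2$ and $\operatorname{Var}R=2(n-1)\hat m^2$. Hence

$$\mathcal Q(\zeta^*)=\frac{n(n^2+2n-2)}{4(n-1)(n-2)}\,\hat m^2d^2 .$$

Since $a=(n+1)\bar q$, this gives the stated constant.

*Lower bound on the constant.* Take implementing plans along a sequence $a\to\infty$ on which $\bar q^2\Lambda$ tends to $\liminf_a\bar q^2\Lambda_a(m)$. By Lemma 2, the functions $\bar q\,\mathbb E[g_j\mid Z]$ are bounded in $L^2$. Pass to a subsequence along which they converge weakly to functions $\zeta_j$. By Jensen's inequality and weak lower semicontinuity,

$$\liminf_a\bar q^2\Lambda_a(m)\ge\mathcal Q(\zeta).$$

For bounded Lipschitz $\psi$, condition (1) gives $\mathbb E[\bar qg_j\psi(Z_j,x_j)]=0$. Since $\|\delta_j\|_2\to0$, it follows that $\mathbb E[\zeta_j\psi(Z_j,-S/(n+1))]=0$. As $\mu$ is strictly increasing,

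$$\mathbb E[\zeta_j\mid Z_j,\bar Z]=0 . \tag{12}$$

The first-order condition at the interior point $\hat m$ is

$$\bar q\,\mathbb E[(2D-g_i)\bar s_i]=\gamma_i-h'(\hat m). \tag{13}$$

By Lemma 5(a), the right side tends to $d$. By (12), $\mathbb E[\zeta_i\bar s_i]=0$. The limit of (13) is therefore

$$\frac2{n+1}\mathbb E\Big[\bar s_i\sum_j\zeta_j\Big]=d .$$

Now $\sum_i\bar s_i$ equals $R/(2\hat m^2)$ plus a function of $\bar Z$. Summing over $i$ gives

$$\sum_j\mathbb E[\zeta_jR]=n(n+1)\hat m^2d . \tag{14}$$

The vector $\zeta^*$ also satisfies (12) and (14). By (11) and (12), the cross term between $\zeta^*$ and $\zeta-\zeta^*$ in $\mathcal Q$ is a multiple of $\sum_j\mathbb E[(\zeta_j-\zeta_j^*)R]$, which is zero. Thus

$$\mathcal Q(\zeta)=\mathcal Q(\zeta^*)+\mathcal Q(\zeta-\zeta^*)\ge\mathcal Q(\zeta^*).\qquad∎$$

### A.4. Duopoly

**Proof of Theorem 2(b).** Let $\{i,j\}=\{1,2\}$, and put

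$$\rho=\frac\sigma{\sigma+\hat m},\qquad\nu=\frac\sigma{2\sigma+\hat m},\qquad N_i=Z_i-\rho Z_j,\qquad V=\hat m+(1-\rho)\sigma .$$

Then $S=\nu(Z_1+Z_2)$. Under $\mathbb E_i^y$, the variable $N_i$ is independent of $Z_j$ and has law $\mathcal N(0,V+\Delta)$. Hence

$$\bar L_i^y=\sqrt{\frac V{V+\Delta}}\exp\Big(\frac{\Delta N_i^2}{2V(V+\Delta)}\Big),\qquad\bar s_i=\frac{N_i^2-V}{2V^2}.$$

*Lower bound.* It suffices to consider implementing plans whose loss is below a small constant. For these, (13) and Lemma 5(a) give

$$\mathbb E[\delta_j\bar s_i]\ge\frac d{2\bar q},\qquad\text{where }\delta_j=\frac{2g_j-g_i}3 .$$

Condition (1) reads $x_i=-\frac12\mathbb E[C+x_j\mid t_i]$. This system is a contraction in every $L^p$, so $\|x_k\|_p\le\|C\|_p$ for all $p\ge2$. Thus $Y=|Z_1|+|Z_2|+|x_1|+|x_2|$ is sub-Gaussian, uniformly over plans. Moreover, $|\delta|\le KY$.

For each $k$, write $\bar s_i=\psi_k(Z_k,S)$, where $\psi_k$ is a quadratic form plus a constant. By (1), $\mathbb E[g_k\psi_k(Z_k,-3x_k)]=0$. Since $S+3x_k=3\delta_k$,

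$$|\psi_k(Z_k,S)-\psi_k(Z_k,-3x_k)|\le K|\delta_k|\,Y .$$

So for every $T\ge1$,

$$\frac d{2\bar q}\le K\,\mathbb E\big[|\delta|^2Y\big]\le KT\Lambda+K\,\mathbb E\big[Y^31_{Y>T}\big]\le KT\Lambda+Ke^{-cT^2}.$$

Taking $T$ to be a large multiple of $\sqrt{\log a}$ gives the lower bound.

*Upper bound.* For large $T$, define a plan $\Pi_T$ as follows. A public fair coin selects $j$. Let

$$\Gamma=\{T\le Z_j\le T+1,\ \ (1-\rho)T\le N_i\le(1-\rho)T+1\}.$$

Insurer $i$ always receives $Z$. Insurer $j$ receives $Z$ off $\Gamma$, and on $\Gamma$ it is told only that $\Gamma$ occurred.

Condition (1) is solved by $x_j=-\mathbb E[S\mid t_j]/3$ and $x_i=-(S+x_j)/2$. Put

$$B=S-\mathbb E[S\mid t_j]=\nu\,(N_i-\mathbb E[N_i\mid\Gamma])\,1_\Gamma .$$

Then $\delta_j=B/3$ and $\delta_i=-B/6$, so the loss is a fixed multiple of $\mathbb EB^2$. Given the coin,

$$F_i(y)=\tfrac13\mathbb E[B\bar L_i^y],\qquad F_j(y)=-\tfrac16\mathbb E[B\bar L_j^y].$$

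On $\Gamma$, both $N_i$ and $N_j=(1-\rho^2)Z_j-\rho N_i$ are at least $cT$. The derivative of $\bar L_k^y-\Delta\bar s_k$ with respect to $N_k$ is

$$\frac{N_k\Delta}{V^2}\bigg[\Big(\frac V{V+\Delta}\Big)^{3/2}\exp\Big(\frac{\Delta N_k^2}{2V(V+\Delta)}\Big)-1\bigg].$$

For large $N_k$ the bracket has the sign of $\Delta$ for every $y\in M$, so the derivative is nonnegative.

Now condition on $\Gamma$ and $Z_j$. Then $B$ is centered and increasing in $N_i$, while $N_j$ is decreasing in $N_i$. Two increasing functions of one variable have nonnegative covariance. It follows that

$$F_k(y)\ge F_k'(\hat m)\Delta\quad\text{on }M,\qquad k=1,2 .$$

The slopes of $\bar s_i$ and $-\bar s_j$ in $N_i$ are at least $cT$ on $\Gamma$, so $F_k'(\hat m)\ge cT\,\mathbb EB^2$. After averaging over the coin, both insurers have

$$F_k\ge\ell_T\Delta,\qquad\ell_T\ge cT\Lambda(\Pi_T).$$

The density of $(Z_j,N_i)$ on $\Gamma$ is at least $e^{-KT^2}$, and hence $\mathbb EB^2\ge ce^{-KT^2}$. Take $T$ to be a small multiple of $\sqrt{\log a}$, so that $\ell_T\ge a^{-1/2}$.

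Use $\Pi_T$ with probability $\pi=2d/(\bar q\ell_T)$ and full sharing otherwise. Note that $\pi\to0$. Since $|B|\le1$, Lemma 5(b) applies to $\Pi_T$ on all of $M$, uniformly in $T$. By (5),

$$U_k(y)-U_k(\hat m)\le(1-\pi)(d\Delta-c\Delta^2)+\pi(\lambda\Delta+K\Delta^2)-2d\Delta,\qquad|\lambda|\le K .$$

For large $a$ the right side is at most $\lambda'\Delta$, with the same $\lambda'<0$ for both insurers. Full sharing satisfies such a bound with the slope $d>0$. A lottery between the two plans has slope zero and implements $m$. Its loss is at most $\pi\Lambda(\Pi_T)\le K/(aT)$. ∎

### A.5. Market with skewed claims

The next proof uses a variation-diminishing argument for the normal kernel, in the style of Karlin (1968).

**Lemma 9.** *If $C$ is right-skewed, then $\kappa>0$ for every $v>0$.*

*Proof.* By Tweedie's formula and two integrations by parts,

$$\kappa=v^3\int f\,(\log f)'''\,dz=\frac{v^3}2\int\frac{(f')^3}{f^2}\,dz . \tag{15}$$

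The integrals converge absolutely, because the derivatives of $\log f$ are polynomials in the posterior moments of the normal variable $\bar Z-C$. The boundary terms vanish because $f''$ and $(f')^2/f$ tend to zero at infinity. Indeed, if $\phi$ is the $\mathcal N(0,v)$ density, both are bounded by $K\,\mathbb E[(1+(z-C)^2)\phi(z-C)]$.

Fix $z_0$ and put $J(u)=f_C(z_0+u)-f_C(z_0-u)$. For $w>0$,

$$f(z_0+w)-f(z_0-w)=2\phi(w)\int_0^\infty J(u)\,e^{-u^2/2v}\sinh(wu/v)\,du .$$

Suppose that this vanishes at some $w>0$. The function $J$ is not almost everywhere zero, so it takes both signs, and it passes from negative to positive at some $u_0\in(0,\infty)$.

Differentiating the integral in $w$ multiplies its integrand by $(u/v)\coth(wu/v)$, which is strictly increasing in $u$. Since the integral is zero, we may subtract from this factor its value at $u_0$. The resulting integrand is nonnegative and not almost everywhere zero. So the derivative in $w$ is positive, and we have shown that

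$$f(z_1)=f(z_2),\ z_1<z_2\quad\Longrightarrow\quad f'(z_1)+f'(z_2)>0 . \tag{16}$$

By Sard's theorem, almost every level $\ell\in(0,\max f)$ is crossed finitely often and with nonzero slope, alternately upward and downward. By (16), each upward crossing is steeper than the next downward one. The change of variables $\ell=f(z)$ now gives

$$\int\frac{(f')^3}{f^2}\,dz=\int_0^{\max f}\frac1{\ell^2}\sum_{z:f(z)=\ell}f'(z)\,|f'(z)|\;d\ell>0 .$$

Together with (15), this proves the lemma. ∎

**Proof of Theorem 3.** By Lemma 2, $\mathbb E(\sum_{k\ne i}\delta_k)^2\le(n^2-1)\Lambda$. Also $\mathbb Es_i^2=1/(2m_i^2)$. By (4) and the Cauchy–Schwarz inequality, every plan satisfies

$$F_i'(m_i)+\frac{(n-1)\kappa}{2(n+1)m_i^2}=\mathbb E\Big[s_i\sum_{k\ne i}\delta_k\Big]\le\sqrt{\frac{(n^2-1)\Lambda}{2m_i^2}} . \tag{17}$$

(a) If the plan is jam-proof and $m_i<m_0$, then $F_i'(m_i)\ge0$. The bound follows from (17) and Lemma 9.

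(b) If the plan implements $m$ and $m_i<m_0$, then $U_i'(m_i)\le0$. By Lemma 5(a),

$$F_i'(m_i)\ge\frac{\gamma_i-h_i'(m_i)}{\bar q}\ge-\frac K{\bar q},$$

uniformly in $m$ and in the plan.

Write $\bar Z=C+\sqrt v\,N$ with $N$ standard normal. Then $C-S$ is pointwise continuous in $v$ and has a bounded fourth moment for $v\in[m_L/n,m_0/n]$. So $\kappa$ is continuous on this interval, and by Lemma 9 it has a positive minimum. For large $a$, (17) now bounds $\Lambda$ away from zero, uniformly in $m\ne(m_0,\dots,m_0)$. Full sharing has zero loss, so it implements none of these profiles.

(c) For $m\ne(m_0,\dots,m_0)$ and $a\ge a_0$, equilibrium welfare is at most $W^*-c$ by (b). For the remaining profile it is at most $W^{\rm full}(m_0,\dots,m_0)$, which falls short of $W^*$ by a positive amount that does not depend on $a$. ∎
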